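# A hierarchical rearrangement inequality in the ferromagnetic Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the couplings at each node of a ferromagnetic Ising model determine when their arrangement is unknown. In a nonnegative field, we bound every magnetization from below by a recursion that uses only the ranked couplings. When the cumulative neighborhood sizes divide one another, the hierarchical arrangement of nested cliques attains the bound, and no other finite connected regular model does. Under this divisibility condition and in a nonzero field, we obtain the exact extremes, per node, of the mean number of active nodes and of the log normalizing constant over anisotropic regular graphs. For infinite models in which every node has the summable couplings $a_1\ge a_2\ge\cdots$, we prove that all arrangements are spontaneously magnetized at low temperature if and only if $\sum_p\exp(-c\,2^p\sum_{r\ge2^p}a_r)<\infty$ for some $c>0$. The same condition decides whether the mean-field spontaneous magnetization emerges, uniformly over arrangements, when each coupling is spread over many neighbors.

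## I. Introduction

Let $X_1,\ldots,X_n\in\{0,1\}$ have the Ising probability mass function

$$
\mathbb P(X=x)=Z^{-1}\exp\Big\{\alpha\sum_ix_i-\sum_{i<j}\beta_{ij}(x_i-x_j)^2\Big\},\qquad\beta_{ij}\ge0.\tag{1}
$$

Inference in this model needs the normalizing constant $Z$, the mean number $M$ of active nodes, and the mean spin interaction. Murua-Sazo and Maitra [1] approximated these quantities on isotropic and anisotropic regular graphs by formulae that see the graph only through its size and degrees. They assessed accuracy by simulation and left the nonhomogeneous case open. The accuracy of any such formula is limited by the answer to an extremal question: if the interactions at each node are prescribed, which arrangement is the least ordered, and which is the most ordered?

For a single interaction strength, the infinite tree gives the lower bound on $Z$ [2] and the upper bound on the magnetization [3], [4]. Sah, Sawhney, Stoner and Zhao [5] proved that complete graphs maximize $Z^{1/n}$. Their theorem puts the same interaction on every edge. With several strengths, one must also decide how the strong edges lie among the weak ones.

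With infinitely many strengths, the arrangement can decide whether there is a phase transition at all. Dyson [6], [7] introduced the hierarchical model and found that its borderline for order has an $r$th strongest coupling of order $r^{-2}\log\log r$. The chain already orders at $r^{-2}$ [8], and a necessary and sufficient condition for translation-invariant chains is given in [9]. For percolation, Hutchcroft [10, Theorem 1.2] proved that decay no faster than $r^{-\eta}$, with $\eta<2$, suffices on unimodular transitive graphs. Hartarsky, Severo and Teixeira [11] derive percolation on weighted graphs from isoperimetric inequalities.

In this paper we show that, whenever the prescribed couplings admit a hierarchical arrangement, it is the least magnetized one at every temperature and every nonnegative field. The lower bound remains valid when no such arrangement exists. The same method gives a necessary and sufficient condition for a summable list of couplings to force long-range order in every arrangement.

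The proof uses the Griffiths–Hurst–Sherman (GHS) inequality [12] to compare the magnetization with solutions of the viscous Burgers equation. Newman [13] used GHS and the inviscid equation to obtain mean-field bounds in the opposite direction. The viscous equation is known to describe the complete graph [14], and our recursion has the form of Parisi's [15], with block sizes larger than one. Maximum principles are used for other correlation inequalities in [16].

Section II proves the bounds, and Section III evaluates their accuracy. Section IV applies the method to long-range order. We end with a discussion, and a supplement contains two proofs.

## II. Bounds in large Ising models

Put $\sigma_i=2X_i-1$, $h=\alpha/2$ and $J_{ij}=\beta_{ij}/2$. Then (1) is proportional to $\exp\{h\sum_i\sigma_i+\sum_{i<j}J_{ij}\sigma_i\sigma_j\}$. By symmetry we take $h\ge0$.

We allow a countable node set $V$, with symmetric nonnegative couplings that have finite row sums. Spins outside a finite set $\Lambda$ are fixed at $+1$. A *finite model* has $\Lambda=V$. Write $m_i=\mathbb E\sigma_i$ and $c_{ij}=\operatorname{Cov}(\sigma_i,\sigma_j)$, and let $\kappa_{iuv}$ be the joint cumulant of $\sigma_i,\sigma_u,\sigma_v$. Primes denote derivatives in $h$, so $m_i'=\sum_vc_{iv}$ and $m_i''=\sum_{u,v}\kappa_{iuv}$.

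We use two classical results, valid for arbitrary nonnegative fields. The Griffiths inequalities [17] state that $c_{ij}\ge0$ and that $m_i$ is nondecreasing in each coupling and field. The GHS inequality [12] states that $\kappa_{iuv}\le0$ for all indices, distinct or not. Thus $m_i$ is concave in $h\ge0$, and

$$
m_i\ge\tanh h,\qquad0\le m_i'\le\min(|\Lambda|,1/h).\tag{2}
$$

### A. Adding one layer of couplings

**Proposition 1.** *Let $B$ be a symmetric $V\times V$ array with entries in $[0,1]$ and finite row sums, each at least $N>0$. Let $m_i(t,h)$ be the magnetizations for the couplings $J_{ij}+tB_{ij}$, $i\ne j$. Let $w\le1$ be continuous on $[0,t_*]\times[0,\infty)$ and smooth for $t,h>0$, with $w(t,0)=0$ and*

$$
\partial_tw\le\tfrac12w''+Nww'.\tag{3}
$$

*If $m_i(t,h)\ge w(t,h)$ for all $i\in\Lambda$ and $h\ge0$ when $t=0$, then the same holds for all $t\in[0,t_*]$.*

*Proof.* Since $\sigma_u^2=1$, the diagonal of $B$ may be included in

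$$
\partial_tm_i=\tfrac12\sum_{u,v\in V}B_{uv}\operatorname{Cov}(\sigma_i,\sigma_u\sigma_v).
$$

The covariance equals $\kappa_{iuv}+m_uc_{iv}+m_vc_{iu}$. Therefore

$$
\partial_tm_i-\tfrac12m_i''=-\tfrac12\sum_{u,v\in\Lambda}(1-B_{uv})\kappa_{iuv}+\sum_{v\in\Lambda}c_{iv}\sum_{u\in V}B_{vu}m_u.\tag{4}
$$

The first term on the right is nonnegative by GHS. Since $m_u=1$ outside $\Lambda$, we get

$$
\partial_tm_i\ge\tfrac12m_i''+N\Big(\min_{u\in\Lambda}m_u\Big)m_i'.\tag{5}
$$

Fix $C>N|\Lambda|$, put $d_i=m_i-w$, and suppose that $e^{-Ct}d_i(t,h)$ is negative somewhere. By (2), $d_i\ge\tanh h-1$, so the infimum over $(i,t,h)$ is attained. It is not attained at $t=0$ or at $h=0$. At a minimizer we have

$$
m_i=\min_um_u,\qquad d_i'=0,\qquad d_i''\ge0,\qquad\partial_td_i\le Cd_i.
$$

At the same point, (3) and (5) give $\partial_td_i\ge Nm_i'd_i\ge N|\Lambda|d_i>Cd_i$. This is a contradiction. ∎

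### B. Extension to the anisotropic and nonhomogeneous cases

Fix strengths $J_1>\cdots>J_L>J_{L+1}=0$ and positive integers $k_1,\ldots,k_L$. Set

$$
N_l=1+k_1+\cdots+k_l,\qquad t_l=J_l-J_{l+1}.
$$

A model *dominates* these data if, for each $l$, every node is joined to at least $N_l-1$ others by couplings of at least $J_l$. A model is *regular* if it is finite and every node has exactly $k_l$ couplings equal to $J_l$ for each $l$, and no other nonzero couplings. The anisotropic model of [1] has $L=2$.

Suppose that

$$
N_l\text{ divides }N_{l+1}\qquad(1\le l<L).\tag{6}
$$

Take nested partitions of $N_L$ nodes into blocks of sizes $N_1,\ldots,N_L$. The *hierarchical model* gives two nodes the coupling $J_l$ when the smallest block containing both has size $N_l$. It is regular.

Whether or not (6) holds, let $\xi$ be standard normal and define

$$
\Phi_0(h)=\log(2\cosh h),\qquad
\Phi_l(h)=\frac1{N_l}\log\mathbb E\exp\big\{N_l\Phi_{l-1}(h+\sqrt{t_l}\,\xi)\big\}-\frac{N_lt_l}2.\tag{7}
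$$

Put $m_{\rm H}=\Phi_L'$.

#### 1) Mean number of active nodes

Since $M=\sum_i(1+m_i)/2$, it suffices to bound the magnetizations.

**Theorem 2.**

(a) *In every model that dominates the data, $m_i(h)\ge m_{\rm H}(h)$ for all $i$ and all $h\ge0$.*

(b) *Under (6), equality holds in the hierarchical model.*

(c) *If a regular model has $m_i(h)=m_{\rm H}(h)$ for one node $i$ and one $h>0$, then (6) holds and the connected component of $i$ is the hierarchical model.*

*Proof.* Let $B^{(l)}_{uv}=1$ if $u=v$ or $J_{uv}\ge J_l$, and let it be zero otherwise. Its row sums are at least $N_l$, and

$$
\sum_lt_lB^{(l)}_{uv}\le J_{uv}\qquad(u\ne v).\tag{8}
$$

The function $U(t,h)=\mathbb E\exp\{N_l\Phi_{l-1}(h+\sqrt t\,\xi)\}$ solves $\partial_tU=U''/2$. Hence $w_l=U'/(N_lU)$ satisfies (3) with equality for $N=N_l$. It equals $\Phi_{l-1}'$ at $t=0$ and $\Phi_l'$ at $t=t_l$. By induction, $w_l$ is odd in $h$. It is also bounded by one in absolute value, being a weighted average of $\Phi_{l-1}'$.

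Start with no couplings, where $m_i=\Phi_0'$, and add the layers $t_1B^{(1)},\ldots,t_LB^{(L)}$ in this order. Proposition 1 gives $m_i\ge\Phi_l'$ after the $l$th layer. Now (8) and the Griffiths inequalities prove (a).

In the hierarchical model, the $l$th layer joins independent blocks into a block of size $N_l$. If $s$ is the total spin of that block, the layer multiplies its weights by a constant times $e^{t_ls^2/2}=\mathbb Ee^{\sqrt{t_l}\xi s}$. By induction, the spin partition function of the block is $e^{N_l\Phi_l(h)}$ up to a factor free of $h$. All its nodes are equivalent, so (b) follows. Part (c) is proved in Section S1. ∎

*Remark.* Part (a) also holds with unequal fields $h_i\ge h$, by monotonicity. In a finite model, dividing it by $h$ and letting $h\downarrow0$ bounds the zero-field susceptibility: $\sum_j\mathbb E\sigma_i\sigma_j\ge\Phi_L''(0)$ for every $i$.

The opposite extreme is the tree. Let $(g_l)$ be the least nonnegative solution of

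$$
\tanh g_l=\tanh J_l\,\tanh(H-g_l),\qquad H=h+\sum_lk_lg_l,\tag{9}
$$

and put $m_{\rm T}=\tanh H$. The next statement is the weighted form of the bound in [3], [4]. A proof is included in Section S1 for completeness.

**Proposition 3.** *Let $h>0$. Every regular model has $m_i\le m_{\rm T}$. Regular models of arbitrarily large girth exist, and $m_i\to m_{\rm T}$ uniformly in $i$ as the girth tends to infinity.*

#### 2) The normalizing constant

Define

$$
F_{\rm H}=h+\Phi_L(h),\qquad F_{\rm T}=2h+\int_h^\infty\{1-m_{\rm T}(s)\}\,ds.
$$

**Proposition 4.** *Every finite model that dominates the data has $\log Z\le nF_{\rm H}$. A regular model also has $\log Z\ge nF_{\rm T}$, and attains the upper bound exactly when all its components are hierarchical.*

*Proof.* In (1), $\partial_\alpha\log Z=M$ and $\log Z-n\alpha\to0$ as $\alpha\to\infty$. Thus

$$
\log Z=2nh+\sum_i\int_h^\infty\{1-m_i(s)\}\,ds.\tag{10}
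$$

Let $R_l(h)=\Phi_l(h)-h$, which is nonincreasing. Completing the square in (7) gives

$$
e^{N_lR_l(h)}=\mathbb E\exp\{N_lR_{l-1}(h+N_lt_l+\sqrt{t_l}\,\xi)\}.
$$

By induction and dominated convergence, $R_L(h)\to0$ as $h\to\infty$. Hence $F_{\rm H}=2h+\int_h^\infty(1-m_{\rm H})$. Now apply Theorem 2 and Proposition 3 in (10). ∎

For $L=1$, the upper bound recovers the regular Ising case of [5].

#### 3) Mean spin interaction

In a regular model, let $S_l$ be the expected number of edges of strength $J_l$ with both ends active. We have $4\mathbb EX_iX_j=(1+m_i)(1+m_j)+c_{ij}$. For $h>0$, the preceding bounds and (2) give

$$
k_l(1+m_{\rm H})^2\le8S_l/n\le k_l(1+m_{\rm T})^2+1/h.\tag{11}
$$

We do not claim that (11) is sharp.

## III. Performance evaluations

### A. The best formulae based on degrees

Call a formula *degree-based* if it depends only on $n$, $h$ and the data $(J_l,k_l)$. The formulae of [1] are of this kind.

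**Proposition 5.** *Assume (6) and $h>0$. Over all regular models, the infimum and supremum of $M/n$ are $(1+m_{\rm H})/2$ and $(1+m_{\rm T})/2$. Those of $n^{-1}\log Z$ are $F_{\rm T}$ and $F_{\rm H}$. The smallest worst-case absolute errors of degree-based formulae for these two quantities are*

$$
(m_{\rm T}-m_{\rm H})/4\qquad\text{and}\qquad(F_{\rm H}-F_{\rm T})/2.
$$

*They are attained by the midpoints of the two intervals.*

*Proof.* The extremes follow from Section II, using dominated convergence in (10) for $F_{\rm T}$. Take disjoint copies of the hierarchical model and disjoint copies of a model of large girth, with the same total number of nodes. A degree-based formula gives both the same value, so on one of them it errs by at least half their difference. Let the girth tend to infinity. ∎

### B. Width of the bounds

Let $m_*(b,h)$ be the largest root of $m=\tanh(h+bm)$. The following variance estimate is of a standard kind.

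**Proposition 6.** *If every row of $J$ sums to $b$ and all couplings are at most $J_{\max}$, then for $h>0$,*

$$
m_i\ge m_*(b,h)-\frac{bJ_{\max}}{2h\tanh h}.
$$

*Proof.* Let $i\in\Lambda$ have the smallest magnetization $m$, and put $Y=\sum_jJ_{ij}\sigma_j$. Then $m=\mathbb E\tanh(h+Y)$ and $\mathbb EY\ge bm$. By (2),

$$
\operatorname{Var}Y\le J_{\max}\sum_jJ_{ij}m_j'\le bJ_{\max}/h.
$$

Let $\psi(y)=\tanh(h+by)-y$. Since $|\tanh''|\le1$, we get $\psi(m)\le bJ_{\max}/(2h)$. If $m\le m_*$, concavity of $\psi$ gives $\psi(m)\ge(m_*-m)\tanh h$. ∎

The classical mean-field inequality [18], recalled in Section S1, is

$$
m_i\le\tanh\Big(h+\sum_jJ_{ij}m_j\Big).\tag{12}
$$

With Proposition 3, it yields $m_{\rm T}\le m_*(b,h)$ for $b=\sum_lk_lJ_l$. Under (6), we therefore have

$$
m_{\rm T}-m_{\rm H}\le\frac{bJ_1}{2h\tanh h}.
$$

The interval can be much narrower than this. Consider an eight-neighbor torus with $\alpha=-2$, where $\beta_{ij}=0.4$ on the two vertical edges at each node and $\beta_{ij}=0.2$ on the other six. Here $(N_1,N_2)=(3,9)$. Evaluating the two bounds gives $0.0199<\mathbb P(X_i=1)<0.0201$. The same holds for every graph with these degrees and interactions.

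## IV. Applications

### A. Establishing long-range order from the ranked couplings

Let $V$ be infinite. The spontaneous magnetization $m_i^+(J)$ is the decreasing limit of $m_i(0)$ as $\Lambda\uparrow V$. List the couplings at node $i$ as $a_1(i)\ge a_2(i)\ge\cdots$, and set

$$
E_p(J)=2^p\inf_i\sum_{r\ge2^p}a_r(i),\qquad p=0,1,\ldots.
$$

We apply Proposition 1 to functions of the form $\rho\tanh(\lambda h)$. At each step the slope parameter $\lambda$ doubles, while the height $\rho$ decreases only slightly.

**Proposition 7.** *Let $0<A\le1$ and let $q\ge0$ be an integer. Suppose that the couplings $J^0$ give $m_i(h)\ge A\tanh(A2^qh/8)$ for all $i\in\Lambda$ and $h\ge0$. Then the couplings $J^0+J$ give*

$$
m_i(0)\ge A(1-48W),\qquad W=\sum_{p\ge q}\exp\{-A^2E_p(J)/100\}.
$$

*Proof.* We may assume $W\le1/48$. For $p\ge q$, define

$$
D_p=\min_{q\le s\le p}(1+p-s)E_s>0,\qquad\tau_p=2^{-p}D_p/4,\qquad\varepsilon_p=2e\,e^{-A^2D_p/100}.
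$$

Since $\sum_{j\ge0}(1+j)2^{-j}=4$, we have

$$
\sum_{s\ge p}\tau_s\le2^{-p}E_p.\tag{13}
$$

Moreover,

$$
\sum_{p\ge q}\varepsilon_p\le2e\sum_{s\ge q}\sum_{j\ge1}e^{-jA^2E_s/100}\le\frac{2eW}{1-W}\le6W\le\frac18.\tag{14}
$$

We first divide $J$ into layers. Fix a node $i$, and let $U_r$ be the uniform probability vector on its $r$ strongest neighbors, with ties broken in a fixed order. Row $i$ of $J$ equals $\sum_r\pi_rU_r$, where $\pi_r=r\{a_r(i)-a_{r+1}(i)\}$. Also,

$$
\sum_{r\ge2^p}\pi_r\ge\sum_{r\ge2^p}a_r(i)\ge2^{-p}E_p.
$$

Consider the intervals

$$
I_r=\Big(\sum_{s>r}\pi_s,\ \sum_{s\ge r}\pi_s\Big],\qquad
\tilde I_p=\Big(\sum_{s>p}\tau_s,\ \sum_{s\ge p}\tau_s\Big].
$$

By (13), $\tilde I_p$ is covered by the $I_r$ with $r\ge2^p$. Define row $i$ of $C^{(p)}$ to be $\sum_r|I_r\cap\tilde I_p|\,U_r$. Then $C^{(p)}$ has row sums $\tau_p$ and entries at most $\Delta_p=2^{-p}\tau_p$, and $\sum_pC^{(p)}\le J$. It follows that

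$$
B^{(p)}=\frac{C^{(p)}+(C^{(p)})^{\mathsf T}}{2\Delta_p}
$$

is symmetric, has entries in $[0,1]$, and has finite row sums of at least $2^{p-1}$. Furthermore, $\sum_p\Delta_pB^{(p)}\le J$.

We add the layers $\Delta_pB^{(p)}$ to $J^0$ in increasing order of $p$. During layer $p$, write $t=z\Delta_p$ with $z\in[0,1]$, and take $N=2^{p-1}$ and

$$
w=\rho\tanh(\lambda h),\qquad\lambda=A2^{p+z}/8,\qquad
\rho=A\exp\Big\{-\sum_{q\le s<p}\varepsilon_s-z\varepsilon_p\Big\}.
$$

With $y=\lambda h$, inequality (3) is equivalent to

$$
(\log2)\,y\coth y\le K+\varepsilon_p\cosh^2y,\qquad K=\Delta_p\lambda(N\rho-\lambda).\tag{15}
$$

By (14), $\rho\ge A(1-6W)\ge7A/8$. Hence

$$
K\ge\frac{4^{-p}D_p}4\cdot\frac{A2^p}8\cdot\frac{3A2^p}{16}\ge\frac{A^2D_p}{200}.
$$

Now $y\coth y\le1+y$, and $x\le e^{2x-1}/2$ for all real $x$. Therefore

$$
y\coth y-K\le\tfrac e2e^{-2K}e^{2y}\le\varepsilon_p\cosh^2y,
$$

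which proves (15).

The functions $w$ agree where consecutive layers meet. Proposition 1 and monotonicity now give, for the couplings $J^0+J$ and every $p\ge q$,

$$
m_i(h)\ge A(1-6W)\tanh(A2^ph/8).
$$

Let $p\to\infty$, and then let $h\downarrow0$, using that $\Lambda$ is finite. ∎

Fix a nonzero summable sequence $a_1\ge a_2\ge\cdots\ge0$. Let $\mathcal G(a)$ be the class of all infinite models with $a_r(i)=a_r$ for all $i$ and $r$. Write

$$
T(r)=\sum_{s\ge r}a_s,\qquad E_p=2^pT(2^p),\qquad Q(c)=\sum_{p\ge0}e^{-cE_p}.
$$

**Theorem 8.** *For every inverse temperature $\gamma>0$,*

$$
1-48\,Q(\gamma/100)\ \le\ \inf_{J\in\mathcal G(a)}\inf_im_i^+(\gamma J)\ \le\ \frac2{Q(2\gamma)}.
$$

*If $Q(c)<\infty$ for some $c$, then $m_i^+(\gamma J)\to1$ as $\gamma\to\infty$, uniformly over $\mathcal G(a)$ and over nodes. Otherwise, one model in $\mathcal G(a)$ has zero spontaneous magnetization at every node for every $\gamma$.*

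*Proof.* The lower bound is Proposition 7 for $\gamma J$, with $J^0=0$, $A=1$ and $q=0$. If $Q$ is finite somewhere, then all $E_p$ are positive, and $Q(c)\to0$ as $c\to\infty$ by dominated convergence.

For the upper bound, take $V=\{0,1,2,\ldots\}$ and $J_{ij}=a_{i\oplus j}$, where $\oplus$ is binary addition without carries. This model is transitive and belongs to $\mathcal G(a)$. The total coupling between $\Lambda_p=\{0,\ldots,2^p-1\}$ and its complement is $E_p$.

Open each edge independently with probability $1-e^{-2\gamma J_{ij}}$. By the random-cluster comparison [19], $m_0(0)$ is at most the probability of an open path from $0$ to $V\setminus\Lambda$. Let $\mathcal A_p$ be the event that no open edge leaves $\Lambda_p$. Then

$$
\mathbb P(\mathcal A_p)=e^{-2\gamma E_p},\qquad m_0^+(\gamma J)\le\theta:=\mathbb P\Big(\bigcap_p\mathcal A_p^c\Big).
$$

We use a last-occurrence argument of the kind familiar from random coverings [20]. Let $\mathcal F_p$ be the event that, for every $s>p$, an open edge joins $\Lambda_s\setminus\Lambda_p$ to $V\setminus\Lambda_s$. It involves no edge touching $\Lambda_p$, so it is independent of $\mathcal A_p$. On $\mathcal A_p\cap\mathcal F_p$, the index $p$ is the last for which $\mathcal A_p$ occurs. These intersections are therefore disjoint.

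We claim that $\mathbb P(\mathcal F_p)\ge\theta/2$. Let $\zeta$ be the supremum of the $s>p$ for which an open edge joins $\Lambda_p$ to $V\setminus\Lambda_s$, with $\zeta=p$ if there is none. Define $\tilde\zeta$ in the same way for $\Lambda_{p+1}\setminus\Lambda_p$. The symmetry $i\mapsto i\oplus2^p$ exchanges $\zeta$ and $\tilde\zeta$ and preserves the event $\bigcap_{s>p}\mathcal A_s^c$. So, with probability at least $\theta/2$, this event occurs and $\tilde\zeta\ge\zeta$. In that case, whenever an open edge leaves $\Lambda_s$ from $\Lambda_p$, another leaves it from $\Lambda_{p+1}\setminus\Lambda_p$. Thus $\mathcal F_p$ occurs, which proves the claim.

Summing over $p$ gives $\theta\,Q(2\gamma)\le2$, with $\theta=0$ when the series diverges. ∎

*Remark.* If $a_r\asymp r^{-2}(\log\log r)^\eta$, the condition holds exactly when $\eta\ge1$. Dyson's borderline [7] is thus the borderline for order in all arrangements.

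At $\eta=1$, a set of $s$ nodes is only guaranteed a boundary weight of order $\log\log s$. This isoperimetric information alone does not imply order. A half-line whose $r$th edge has strength $\log\log(r+2)$ satisfies it, but never percolates, by the Borel–Cantelli lemma.

### B. Large neighborhoods in zero field

The error in Proposition 6 is small for large neighborhoods with weak couplings, but it diverges as $h\downarrow0$. We now determine when the mean-field formula survives at $h=0$. Let $b=\sum_ra_r$, and form $a^{(k)}$ by replacing each $a_r$ with $k$ copies of $a_r/k$. This is the Kac scaling, studied on lattices in [21], here with no underlying space.

**Theorem 9.** *If $Q(c)<\infty$ for some $c$, then for every $\gamma>0$,*

$$
\lim_{k\to\infty}\ \sup_{J\in\mathcal G(a^{(k)})}\ \sup_i\big|m_i^+(\gamma J)-m_*(\gamma b,0)\big|=0.
$$

*Otherwise, for every $k$, some model in $\mathcal G(a^{(k)})$ has zero spontaneous magnetization for all $\gamma$.*

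*Proof.* Let $2^j\le k<2^{j+1}$. The tail of $a^{(k)}$ from index $r$ lies between $T(\lceil r/k\rceil+1)$ and $T(\lceil r/k\rceil)$. Consequently,

$$
E_p^{(k)}\ge2^pT(2)\quad(p\le j),\qquad
2^{j-1}E_{p-j+1}\le E_p^{(k)}\le2^{j+1}E_{p-j-1}\quad(p>j).\tag{16}
$$

If $Q$ is identically infinite, so is its analogue for $a^{(k)}$, and Theorem 8 gives the second assertion.

Now suppose that $Q$ is finite somewhere, so that $T(2)>0$. Let $\Lambda\uparrow V$ in (12) and take the supremum over nodes. This shows that $m_i^+(\gamma J)\le m_*(\gamma b,0)$, which settles the case $\gamma b\le1$.

For $\gamma b>1$, choose a small $\delta>0$, a number $0<A<m_*((1-\delta)\gamma b,0)$, and an integer $q\ge0$. Put $h_0=8/(A2^q)$. The largest coupling in $J$ is $a_1/k$. For large $k$, Proposition 6 therefore shows that the couplings $J^0=(1-\delta)\gamma J$ give $m_i(h_0)\ge A$, uniformly in $J$, $\Lambda$ and $i$. By concavity and monotonicity,

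$$
m_i(h)\ge A\min(1,h/h_0)\ge A\tanh(h/h_0).
$$

Apply Proposition 7 to the remaining couplings $\delta\gamma J$. With $c=A^2\delta\gamma/100$, (16) yields

$$
m_i^+(\gamma J)\ge A\Big\{1-48\sum_{p\ge q}e^{-c2^pT(2)}-48\,Q(c2^{j-1})\Big\}.
$$

Let $k\to\infty$ and then $q\to\infty$. Finally let $A\uparrow m_*((1-\delta)\gamma b,0)$ and $\delta\downarrow0$. ∎

In the first case of the theorem, the critical inverse temperature therefore tends to $1/b$, uniformly over arrangements.

## V. Discussion

For ferromagnets with prescribed couplings at each node, the hierarchical model and the tree are the two extremes whenever the hierarchical model exists. This determines the best possible accuracy of degree-based formulae for $M$ and $\log Z$. For infinitely many summable couplings, a single series decides whether every arrangement orders.

Several questions remain. When (6) fails, the lower bound is valid but no regular model attains it, and we do not know the minimizer. The exact range of the mean spin interaction is also open, and the constants in Theorem 8 have not been optimized. Finally, the proof depends on GHS, so it does not cover fields of mixed sign or Potts models. In view of [5], it is natural to ask whether the hierarchical arrangement also maximizes the Potts partition function.

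## Supplementary Materials

### S1. Supplement to Section II

*Proof of Theorem 2(c).* We first note that $c_{iv}>0$ when $v$ is in the component of $i$. By GHS, $c_{iv}$ does not increase when the fields outside a shortest path from $i$ to $v$ are sent to $+\infty$. What remains is a two-state Markov chain with positively correlated steps, whose endpoints have positive covariance. For $h>0$, it follows that $\kappa_{iiv}=-2m_ic_{iv}<0$.

We use induction on $L$, starting from isolated nodes at $L=0$. In a regular model, (8) is an equality. Consider the last layer, with $B=B^{(L)}$, $w=w_L$ and $d_u=m_u-w\ge0$. The rows of $B$ sum to exactly $N_L$, so (4) gives, for every node $i$,

$$
\partial_td_i-\tfrac12d_i''-N_Lwd_i'
=-\tfrac12\sum_{u,v}(1-B_{uv})\kappa_{iuv}+\sum_{u,v}c_{iv}B_{vu}d_u\ \ge0.\tag{S1}
$$

Suppose that $d_i(t_L,h)=0$ for some $h>0$. This is a minimum of $d_i$, so the left side of (S1) is at most zero there. Every term on the right must then vanish. Hence $B_{iv}=1$ and $d_v(t_L,h)=0$ for every $v$ in the component of $i$. That component has $N_L$ nodes, and by regularity it is complete.

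The strong parabolic maximum principle [22] states that a nonnegative supersolution of a uniformly parabolic equation with bounded coefficients, if it vanishes at a spatially interior point at some time, vanishes at all earlier times. Applied to (S1), it gives $d_v(0,h)=0$ throughout the component. At $t=0$, the model is regular with the $L-1$ strengths $J_l-J_L$. By induction, it splits our component into hierarchical blocks of size $N_{L-1}$. The last layer joins these blocks into the hierarchical model. ∎

*Proof of Proposition 3.* Let tildes refer to the model with the edge $ij$ deleted, and put $\vartheta=\tanh J_{ij}$. Then

$$
m_i=\frac{\tilde m_i+\vartheta\tilde m_j}{1+\vartheta\,\tilde{\mathbb E}\sigma_i\sigma_j}
\le\frac{\tilde m_i+\vartheta\tilde m_j}{1+\vartheta\tilde m_i\tilde m_j},
$$

so that

$$
\operatorname{artanh}m_i\le\operatorname{artanh}\tilde m_i+\operatorname{artanh}(\vartheta\tilde m_j).\tag{S2}
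$$

The last term is at most $J_{ij}m_j$, by convexity and monotonicity. Deleting the edges at $i$ in turn, with fixed spins treated as fields, therefore proves (12).

Now give each edge of strength $J_l$ the weight $g_l$. We claim that, in every subgraph of a regular model, $\operatorname{artanh}m_i$ is at most $h$ plus the total weight at $i$. This is clear for an isolated node. Otherwise, use induction on the number of edges and delete an edge $ij$ of strength $J_l$. The induction hypothesis gives $\tilde m_j\le\tanh(H-g_l)$, so the last term of (S2) is at most $g_l$ by (9). The claim follows, and with it $m_i\le m_{\rm T}$.

There are $(N_L-1)$-regular bipartite graphs of arbitrarily large girth, by [23] and a double cover. Each splits into perfect matchings. Giving $k_l$ of the matchings the strength $J_l$ produces a regular model.

If the girth exceeds $2d+1$, the ball of radius $d$ about any node is a tree. Deleting all other edges gives $m_i\ge\tanh(h+\sum_lk_lg_l^{(d)})$, where $g^{(d)}$ is the $d$th iterate of (9) from zero. The iteration is monotone and bounded, so it increases to the least solution. ∎
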